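# Arbitrarily Tight Bounds for the Multinomial Logit Gaussian Process in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for multi-class Gaussian process classification depends on the expectation of the multinomial logistic log-likelihood under a correlated Gaussian. Chai (2012) gave a lower bound on this expectation that is often accurate, but its gap can be large and cannot be reduced on demand. We give a deterministic lower bound whose gap is at most any prescribed $\epsilon$, in both absolute and relative terms. When the latent variances are bounded by a fixed constant, the bound for $C$ classes is computed in $O(C^2)+\mathrm{poly}(1/\epsilon)$ operations, whatever the means and correlations. Consequently, the best Gaussian variational bound on the log marginal likelihood can be attained to within $\epsilon$ in deterministic polynomial time. The degree of the polynomial grows with the variance, and the contribution is theoretical.

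**Keywords:** Gaussian process, multinomial logistic, variational bound, kernel herding, fully polynomial approximation scheme

## 1. Introduction

A Gaussian process prior combined with the multinomial logistic likelihood is a standard model for classification into $C$ classes. Its posterior is intractable and is commonly replaced by a Gaussian chosen to maximize a lower bound on the marginal likelihood. That bound contains one $C$-dimensional integral for each datum: the expected log-likelihood.

Theorem 6 of Chai (2012) bounds this integral from below in closed form. It contains the usual Jensen bounds and the bound of Knowles and Minka (2011) as special cases. Once its parameters are optimized, however, the remaining gap is fixed. For two classes, there are bounds that can be made as tight as desired (Marlin et al., 2011; Komodromos et al., 2024), because the integral is then one-dimensional. For many classes, product quadrature has cost exponential in $C$, and Monte Carlo gives a bound that may fail.

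This paper gives a bound for any number of classes that always holds and has a gap chosen by the user. For any fixed limit on the latent variances, its cost is linear in the size of the covariance matrix plus a polynomial in the inverse gap. To our knowledge, no earlier deterministic method is polynomial in both $C$ and the inverse gap, even for unit variances.

This regime is the one that arises in inference. The optimal posterior variances never exceed the prior variance, which is a property of the model. In contrast, the gaps add over the $n$ data, so each must be of order $1/n$. Polynomial dependence on the inverse gap therefore lets us remove the loss from bounding the likelihood in time polynomial in $n$ and $C$.

The construction replaces the Gaussian by a random walk and follows the walk with a small population of points, thinned after each step. The thinning must be accurate for a future that has not been simulated. Our main technical result makes this possible: the log-sum-exp of past plus future is close to an inner product between short feature vectors of the two parts.

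### 1.1 Overview

Section 2 recalls the model and states the new bounds. Section 3 constructs the bound on the expected log-likelihood, and Section 4 counts its cost. Section 5 discusses earlier work, and Section 6 concludes. Supporting proofs are in the appendices.

### 1.2 Notation

Class indices are superscripts, and $\mathbf e^c$ is the $c$th canonical basis vector. The Euclidean norm is $\|\cdot\|$. The mean of a function $g$ under a distribution $\nu$ is $\nu(g)$. All constants hidden by $O(\cdot)$ are absolute.

For a probability vector $\boldsymbol\pi$, the mass of a set of classes $E$ is $\boldsymbol\pi(E)$. Let

$$F_{\boldsymbol\pi}(\mathbf x)\overset{\text{def}}{=}\log\sum_c\pi^c\exp x^c,$$

and let $\boldsymbol\pi[\mathbf x]$ be the probability vector with entries proportional to $\pi^c\exp x^c$. Then $F_{\boldsymbol\pi}(\mathbf 0)=0$, the function $F_{\boldsymbol\pi}$ is 1-Lipschitz in $\|\cdot\|_\infty$, and

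$$F_{\boldsymbol\pi}(\mathbf x+\mathbf w)=F_{\boldsymbol\pi}(\mathbf x)+F_{\boldsymbol\pi[\mathbf x]}(\mathbf w),\qquad \boldsymbol\pi[\mathbf x]\le e^{2\|\mathbf x-\mathbf x'\|_\infty}\boldsymbol\pi[\mathbf x']\quad\text{entrywise}.\tag{1}$$

Costs are counts of exact operations on real numbers: arithmetic, comparison, square root, exponential and logarithm. A symmetric eigen-decomposition is charged cubic cost. We round only numbers that are small enough to be rounded by counting.

## 2. Model and Variational Inference

### 2.1 Model

Each of $n$ data has a label $\mathbf y_i\in\{\mathbf e^1,\dots,\mathbf e^C\}$, where $C\ge2$, and a latent vector $\mathbf f_i\in\mathbb R^C$. The likelihood is

$$p(\mathbf y_i|\mathbf f_i)=\frac{\exp\mathbf f_i^{\mathrm T}\mathbf y_i}{\sum_c\exp f_i^c}.$$

The stacked latent vector has prior $\mathcal N(\mathbf 0,K)$ with $K\succ0$. We assume no further structure on $K$. Every Gaussian $q$ gives

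$$\log p(\mathbf y)\ge\log Z_B(q)\overset{\text{def}}{=}-\mathrm{KL}\big(q\,\|\,\mathcal N(\mathbf 0,K)\big)+\sum_{i=1}^n\ell_i,\qquad \ell_i\overset{\text{def}}{=}\mathbb E_q\log p(\mathbf y_i|\mathbf f_i).\tag{2}$$

Let $\log Z_B^*$ be the maximum of this bound over all Gaussians.

### 2.2 Bounds for Expected Log-likelihood

We drop the datum index and let $\mathbf f\sim\mathcal N(\mathbf m,V)$ in $\mathbb R^C$. For $V\succ0$, Theorem 6 of Chai (2012) states that $\ell\ge h(\mathbf b,S)$ for all $\mathbf b\in\mathbb R^C$ and $S\succ0$, where

$$h(\mathbf b,S)=\frac C2+\frac12\log|SV|-\frac12\operatorname{tr}SV+\mathbf m^{\mathrm T}\mathbf y-\log\sum_c\exp\Big[m^c+\frac12(\mathbf b-\mathbf e^c)^{\mathrm T}S^{-1}(\mathbf b-\mathbf e^c)\Big].$$

The gap of the optimized bound $h^*$ can be of the same order as the variance.

**Proposition 1** *If $\mathbf m=\mathbf 0$ and $V=CI$, then $\ell-h^*\ge0.37(C-1)-\sqrt{2C\log C}$.*

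**Proof** In this case, Lemma 29 of Chai (2012) gives the exact value

$$h^*=-\log C-\frac{C-1}2\Big[\sqrt5-1-\log\frac{1+\sqrt5}2\Big],$$

and the bracket exceeds $0.74$. Also, $\ell\ge-\log C-\mathbb E\max_cf^c\ge-\log C-\sqrt{2C\log C}$. ■

For $C=100$, this is more than six nats for one datum. Our main result makes the gap as small as desired.

**Theorem 2** *There is a deterministic algorithm with the following property. Let $\sigma\ge1$ be an integer, let $\mathbf m\in\mathbb R^C$, let $V\succeq0$ have diagonal entries at most $\sigma^2$, and let $0<\epsilon\le1/2$. Then the algorithm returns a number $h_\epsilon$ such that*

$$\ell-\epsilon\min\{1,|\ell|\}\;\le\;h_\epsilon\;\le\;\ell,$$

*and it uses $O(C^2)+(e^{\sigma^2}/\epsilon)^{O(\sigma^6)}$ operations.*

The proof occupies Sections 3 and 4.

**Remark 3** *The bound $\max\{h_\epsilon,h(\mathbf b,S)\}$ has the same guarantee and is never below $h(\mathbf b,S)$. No other lower bound on $\ell$ can exceed it by more than $\epsilon\min\{1,|\ell|\}$. Moreover, $h_\epsilon+\epsilon$ is an upper bound on $\ell$.*

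### 2.3 Bounds for Marginal Likelihood

The next theorem, proved in Appendix B.3, includes the optimization over $q$.

**Theorem 4** *Let the diagonal entries of $K$ be at most $\sigma^2$, with $\sigma$ and $\epsilon$ as in Theorem 2. A deterministic algorithm using $(nCe^{\sigma^2}/\epsilon)^{O(\sigma^6)}$ operations finds a Gaussian $q$ with covariance $\preceq K$, and a number $\log Z_\epsilon$, such that*

$$\log Z_B^*-\epsilon\le\log Z_\epsilon\le\log Z_B(q)\le\log p(\mathbf y).$$

Thus the Kullback-Leibler divergence from $q$ to the posterior is within $\epsilon$ of the least possible for a Gaussian. Here $\epsilon$ is the total over all the data.

### 2.4 Bounds for Predictive Probability

The approximate predictive probability of class $c$ is $\mathbb E\,p(\mathbf e^c|\mathbf f)$, where $\mathbf f\sim\mathcal N(\mathbf m,V)$ is the latent vector at the test input.

**Corollary 5** *Under the conditions of Theorem 2, and with a cost of the same form, $\mathbb E\,p(\mathbf e^c|\mathbf f)$ can be computed deterministically to within $\epsilon$.*

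**Proof** Let $\ell(t)$ be the expected log-likelihood for label $\mathbf e^c$ and mean $\mathbf m+t\mathbf e^c$. Then $\ell'(0)=1-\mathbb E\,p(\mathbf e^c|\mathbf f)$ and $|\ell''|\le1/4$. Bound $\ell(0)$ and $\ell(\epsilon)$ from below with gap at most $\epsilon^2/2$. The resulting difference quotient is within $\epsilon/8+\epsilon/2$ of $\ell'(0)$. ■

## 3. Construction of the Bound

Let $\pi^c\propto\exp m^c$. Then

$$\ell=\log p(\mathbf y|\mathbf m)-\mathcal J,\qquad\mathcal J\overset{\text{def}}{=}\mathbb E\,F_{\boldsymbol\pi}(\mathbf x),\qquad\mathbf x\sim\mathcal N(\mathbf 0,V).\tag{3}$$

Given $\delta\in(0,1)$, we shall compute $\mathcal J$ to within $4\delta$.

### 3.1 Reduction to a Random Walk

For a matrix $A$ with $T$ columns and an integer $H\ge1$, a *block* is the random vector $A\boldsymbol\xi/H$, where $\boldsymbol\xi$ is uniform on $\{-1,1\}^T$. Let $\mathbf z_i$ be a sum of $i$ independent blocks. The following lemma is proved in Appendix B.1.

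**Lemma 6** *In $O(C^2)+(He^{\sigma^2}/\delta)^{O(1)}$ operations, one can compute positive integers $\tilde C,T,G\le(He^{\sigma^2}/\delta)^{O(1)}$ and a $\tilde C$-by-$T$ matrix $A$ with these properties. The rows of $A$ have norm at most $\sigma$, its entries are multiples of $1/G$, and*

$$|\mathcal J-\mathbb E\,F_{\tilde{\boldsymbol\pi}}(\mathbf z_{H^2})|\le3\delta,$$

*where $\tilde{\boldsymbol\pi}$ is uniform on $\tilde C$ classes.*

In Sections 3.2 to 3.4 we write $C$ for $\tilde C$, and $\boldsymbol\pi$ is an arbitrary probability vector on these classes.

### 3.2 A Tree of Coarse Approximations

Fix a probability vector $\boldsymbol\gamma$ and an integer $\tau\ge1$. We say that $\boldsymbol\theta$ *fits* $\mathbf x$ if

$$\boldsymbol\gamma\{c:|x^c-\theta^c|>\tau\}\le2e^{-30\tau}.$$

A *probe* $\mathbf s_i$ of length $i$ is a sum of $i$ independent vectors $\pm\mathbf e^c$, each with a uniform sign and an independent class drawn from $\boldsymbol\gamma$. The next lemma gives a short list such that any vector it fails to fit is detected by probes. The proof is in Appendix B.2.

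**Lemma 7** *There is an absolute integer $\kappa_0\ge1$ for which the following holds. Let the rows of $A$ have norm at most $\sigma$, let $r>0$, and let $k=\lceil\sigma^2r^2/\tau^2\rceil$. There is a non-empty list of at most $\exp(\kappa_0\tau(\tau+k))$ vectors such that, for every $\mathbf x\in\mathbb R^C$ fitted by no member of the list,*

$$e^{31\tau k}\sum_{i=1}^k\Pr\Big(\mathbf s_i^{\mathrm T}\mathbf x>\frac r2\|A^{\mathrm T}\mathbf s_i\|\Big)\ge1.$$

*The list can be computed at a cost polynomial in $C$, $T$ and the bound on its length.*

We now fix the parameters. Let

$$\kappa_1=24\kappa_0+192,\qquad\tau_0=8(\kappa_1+2)\sigma^2,\qquad H=4\tau_0.$$

These depend only on $\sigma$, and this $H$ is the one used in Lemma 6. Let $L$ be the least integer with

$$2^L\ge\max\{4CTG,\;9H^3\sigma T^{3/2}/\delta\},\tag{4}$$

so that $L=O(\sigma^2+\log(1/\delta))$. Put

$$r^2=\tau_0L,\qquad\tau_j=2^j\tau_0,\qquad k_j=\lceil\sigma^2r^2/\tau_j^2\rceil\le L,\qquad Q=e^{\kappa_1\sigma^2L}.$$

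Let $J$ be the least $j\ge0$ with $\tau_j\ge2\sigma\sqrt L$. Summing geometric series gives

$$\sum_{j<J}\tau_j^2\le6\sigma^2L,\qquad\sum_{j<J}\tau_jk_j\le4\sigma\sqrt L+\frac{2\sigma^2r^2}{\tau_0}\le6\sigma^2L.\tag{5}$$

The tree has its root at level $J$ and its leaves at level $0$. Each node carries vectors $\boldsymbol\alpha$ and $\boldsymbol\beta$, which will approximate the past and the future of the walk. It also carries the weights $\boldsymbol\gamma=\boldsymbol\pi[\boldsymbol\alpha/H+\boldsymbol\beta]$. At the root, $\boldsymbol\alpha=\boldsymbol\beta=\mathbf 0$.

At a node of level $j+1$, form the list of Lemma 7 for its weights $\boldsymbol\gamma$ and for $\tau=\tau_j$. Fitting and probes at this node refer to these values. The node has one child for each ordered pair $(\boldsymbol\theta,\boldsymbol\theta')$ from the list. The child's two vectors are the coordinatewise projections of $\boldsymbol\theta$ and $\boldsymbol\theta'$ onto the boxes

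$$\boldsymbol\alpha+[-\tau_{j+1},\tau_{j+1}]^C\qquad\text{and}\qquad\boldsymbol\beta+[-\tau_{j+1},\tau_{j+1}]^C$$

respectively. By (5), each level has at most $\exp(24\kappa_0\sigma^2L)\le Q$ nodes.

To account for vectors that the tree fails to approximate, define the *penalty*

$$\rho(\mathbf x)\overset{\text{def}}{=}\sum_{c,\pm}\mathbb 1[\pm x^c>\tau_J]+\sum_{j<J}\ \sum_{\text{nodes of level }j+1}e^{31\tau_jk_j}\sum_{i=1}^{k_j}\Pr\Big(\mathbf s_i^{\mathrm T}\mathbf x>\frac r2\|A^{\mathrm T}\mathbf s_i\|\Big).\tag{6}$$

If $\rho(\mathbf x)<1$, then $\|\mathbf x\|_\infty\le\tau_J$, and at every internal node some member of the list fits $\mathbf x$. By (5), the coefficients of the probabilities in (6) sum to at most

$$e^{24\kappa_0\sigma^2L}\sum_{j<J}e^{32\tau_jk_j}\le Q.$$

Call a random vector $\mathbf w$ *light* if $\mathbb E\exp\mathbf s^{\mathrm T}\mathbf w\le\exp(\|A^{\mathrm T}\mathbf s\|^2/2)$ for all $\mathbf s$. For light $\mathbf w$, the Chernoff bound gives

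$$\mathbb E\,\rho(\mathbf w)\le2Ce^{-\tau_J^2/(2\sigma^2)}+Qe^{-r^2/8}\le(2C+1)e^{-2L}\le e^{-L}.\tag{7}$$

### 3.3 Separating the Past from the Future

**Lemma 8** *There are maps $\Phi$ and $\Psi$ from $\mathbb R^C$ to a Euclidean space, with norms everywhere at most $e^{O(\sigma^2L)}$, such that for all $\mathbf x$ and $\mathbf w$,*

$$\big|F_{\boldsymbol\pi}(\mathbf x/H+\mathbf w)-\langle\Phi(\mathbf x),\Psi(\mathbf w)\rangle\big|\le2^{-L}+\big(\rho(\mathbf x)+\rho(\mathbf w)\big)\,\|\mathbf x/H+\mathbf w\|_\infty.$$

**Proof** For a leaf carrying $(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\gamma)$, define vectors $\boldsymbol\lambda(\mathbf x)$ and $\boldsymbol\mu(\mathbf w)$ by

$$\lambda^c=\sqrt{\gamma^c}\Big(\exp\frac{x^c-\alpha^c}H-1\Big),\qquad\mu^c=\frac{\sqrt{\gamma^c}\exp(w^c-\beta^c)}{\sum_{c'}\gamma^{c'}\exp(w^{c'}-\beta^{c'})}.$$

The entries of $\boldsymbol\pi[\boldsymbol\alpha/H+\mathbf w]$ are $\sqrt{\gamma^c}\mu^c$. Hence (1) gives

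$$F_{\boldsymbol\pi}(\mathbf x/H+\mathbf w)=F_{\boldsymbol\pi}(\boldsymbol\alpha/H+\mathbf w)+\log(1+\boldsymbol\lambda^{\mathrm T}\boldsymbol\mu).\tag{8}$$

Say that $\mathbf x$ *follows* the leaf if $\|\mathbf x\|_\infty\le\tau_J$ and, for every edge $(\boldsymbol\theta,\boldsymbol\theta')$ on the path to the leaf, $\boldsymbol\theta$ is the first member of its list that fits $\mathbf x$. Define the same for $\mathbf w$, using $\boldsymbol\theta'$. A pair $(\mathbf x,\mathbf w)$ follows at most one leaf. It follows exactly one if $\rho(\mathbf x)+\rho(\mathbf w)<1$.

We claim that if both vectors follow the leaf, then

$$\|\boldsymbol\lambda\|\le1,\qquad\|\boldsymbol\mu\|\le e^{3\tau_0},\qquad|\boldsymbol\lambda^{\mathrm T}\boldsymbol\mu|\le1/2.\tag{9}$$

Let $(\boldsymbol\alpha_j,\boldsymbol\beta_j,\boldsymbol\gamma_j)$ belong to the node of level $j$ on the path. For the edge $(\boldsymbol\theta,\boldsymbol\theta')$ entering this node, let $E_j$ be the set of classes with $|x^c-\theta^c|>\tau_j$ or $|w^c-\theta'^c|>\tau_j$. Then $\boldsymbol\gamma_{j+1}(E_j)\le4e^{-30\tau_j}$.

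Projection onto an interval that contains $x^c$ does not increase the distance to $x^c$. Downward induction from $j=J$ therefore shows that

$$|x^c-\alpha_j^c|\le\tau_j\quad\text{and}\quad|w^c-\beta_j^c|\le\tau_j\qquad\text{for }c\notin E_j\cup\dots\cup E_{J-1}.$$

The projections also ensure that $\|\boldsymbol\alpha_0-\boldsymbol\alpha_{j+1}\|_\infty$ and $\|\boldsymbol\beta_0-\boldsymbol\beta_{j+1}\|_\infty$ are at most $\tau_1+\dots+\tau_{j+1}\le4\tau_j$. By (1), it follows that $\boldsymbol\gamma_0\le e^{16\tau_j}\boldsymbol\gamma_{j+1}$.

Put $E=\bigcup_jE_j$ and $\Delta^c=\max\{|x^c-\alpha_0^c|,|w^c-\beta_0^c|\}$. Outside $E$, we have $\Delta^c\le\tau_0$. If $j$ is the largest index with $c\in E_j$, then $\Delta^c\le\tau_{j+1}+4\tau_j=6\tau_j$. Hence

$$\sum_{c\in E}\gamma_0^c\exp(2\Delta^c)\le\sum_j4e^{(12+16-30)\tau_j}\le5e^{-2\tau_0}.$$

In particular, the denominator of $\mu^c$ is at least $e^{-\tau_0}/2$. The quantity $|\exp((x^c-\alpha_0^c)/H)-1|$ is at most $e^{1/4}-1<0.3$ outside $E$, and at most $\exp\Delta^c$ on $E$. Splitting each sum over $E$ and its complement gives

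$$\|\boldsymbol\lambda\|^2\le0.09+5e^{-2\tau_0},\qquad\|\boldsymbol\mu\|^2\le4e^{2\tau_0}(e^{2\tau_0}+1),\qquad|\boldsymbol\lambda^{\mathrm T}\boldsymbol\mu|\le0.3+10e^{-\tau_0}.$$

Since $\tau_0\ge4$, this proves (9).

Let $X$ be the set of $\mathbf x$ that follow the leaf and have $\|\boldsymbol\lambda(\mathbf x)\|\le1$. Let $W$ be the set of $\mathbf w$ that follow the leaf and have $\|\boldsymbol\mu(\mathbf w)\|\le e^{3\tau_0}$. Define

$$\Phi(\mathbf x)=\bigoplus_{\text{leaves}}\mathbb 1[\mathbf x\in X]\,\big(1,\ \boldsymbol\lambda,\ \boldsymbol\lambda^{\otimes2},\ \dots,\ \boldsymbol\lambda^{\otimes L}\big),$$

$$\Psi(\mathbf w)=\bigoplus_{\text{leaves}}\mathbb 1[\mathbf w\in W]\,\Big(F_{\boldsymbol\pi}(\boldsymbol\alpha/H+\mathbf w),\ \boldsymbol\mu,\ -\frac{\boldsymbol\mu^{\otimes2}}2,\ \dots,\ \frac{(-1)^{L-1}\boldsymbol\mu^{\otimes L}}L\Big).$$

Since $\|\boldsymbol\alpha\|_\infty\le2\tau_J$, we have $\|\Phi\|^2\le Q(L+1)$ and $\|\Psi\|^2\le Q(9\tau_J^2+Le^{6\tau_0L})$. Both are $e^{O(\sigma^2L)}$.

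If $(\mathbf x,\mathbf w)$ follows a leaf, then by (9) the inner product is (8) with the logarithm replaced by its Taylor polynomial of degree $L$. The error is at most $2^{-L}$. Otherwise the inner product is zero, $\rho(\mathbf x)+\rho(\mathbf w)\ge1$, and $|F_{\boldsymbol\pi}(\mathbf x/H+\mathbf w)|\le\|\mathbf x/H+\mathbf w\|_\infty$. ■

### 3.4 Replacing One Block

Equation 7 controls the penalty of the true walk, but a thinned population need not be light. We therefore make the thinning preserve the penalty too.

Let $A_1,\dots,A_T$ be the columns of $A$, and call $\pm A_1\pm\dots\pm A_t$ a *partial sum*. Every partial sum $\mathbf x$ has $\|\mathbf x\|_\infty\le\sigma\sqrt T$. For each value $\mathbf s$ of a probe, $\mathbf s^{\mathrm T}\mathbf x$ therefore lies in

$$\Gamma=\{z\in G^{-1}\mathbb Z:|z|\le L\sigma\sqrt T\}.$$

Treating the vectors $\pm\mathbf e^c$ as constant probes, write (6) as

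$$\rho(\mathbf x)=\sum_a\omega_a\Pr\big(\mathbf s_{(a)}^{\mathrm T}\mathbf x>t_a(\mathbf s_{(a)})\big),\qquad\sum_a\omega_a\le2C+Q\le2Q,$$

where $a$ indexes the terms and $t_a$ is the threshold. Let $\Xi(\mathbf x)$ have one coordinate for each triple $(a,\mathbf s,z)$ with $z\in\Gamma$, equal to

$$\sqrt{\omega_a\Pr(\mathbf s_{(a)}=\mathbf s)}\;\mathbb 1[\mathbf s^{\mathrm T}\mathbf x=z].$$

Define $\Theta(\mathbf w)$ in the same way, with the indicator $\mathbb 1[z+\mathbf s^{\mathrm T}\mathbf w>t_a(\mathbf s)]$. For every partial sum $\mathbf x$ and every $\mathbf w$,

$$\rho(\mathbf x+\mathbf w)=\langle\Xi(\mathbf x),\Theta(\mathbf w)\rangle,\qquad\|\Xi\|^2\le2Q,\qquad\|\Theta\|^2\le2Q|\Gamma|.$$

Let $R=e^{O(\sigma^2L)}$ be the largest of the above bounds on the norms of $\Phi\oplus\Xi$, $\Psi$ and $\Theta$. Put $N=\lceil(R^2Te^L)^2\rceil$. Start from the point mass $\nu_0$ at $\mathbf 0$, and repeat the following for $t=1,\dots,T$.

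1. Let $\tilde\nu_t$ be the distribution of $\mathbf x\pm A_t$, where $\mathbf x\sim\nu_{t-1}$ and the sign is uniform.
2. Thin $\tilde\nu_t$ to a uniform distribution $\nu_t$ on $N$ points, using the greedy rule of Lemma 10 (Appendix A.1) with the features $\Phi\oplus\Xi$.

**Lemma 9** *For $0\le i<H^2$, and for $\mathbf x\sim\nu_T$ independent of $\mathbf z_i$,*

$$\big|\mathbb E\,F_{\boldsymbol\pi}(\mathbf x/H+\mathbf z_i)-\mathbb E\,F_{\boldsymbol\pi}(\mathbf z_{i+1})\big|\le\delta/H^2.$$

**Proof** By Lemma 10 and the Cauchy-Schwarz inequality, one thinning changes the mean of $\rho(\cdot+\mathbf w)$ by at most $R^2/\sqrt N\le e^{-L}/T$. The same holds for $\langle\Phi(\cdot),\Psi(\mathbf w)\rangle$. Both statements hold for every $\mathbf w$, and hence for averages over $\mathbf w$.

We first bound the penalty. Fix $t$, and for $l\le t$ let

$$g_l(\mathbf x)=\mathbb E\,\rho(\mathbf x+\xi_{l+1}A_{l+1}+\dots+\xi_tA_t).$$

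Then $\tilde\nu_l(g_l)=\nu_{l-1}(g_{l-1})$ and $|\nu_l(g_l)-\tilde\nu_l(g_l)|\le e^{-L}/T$. A partial sum with uniform signs is light, because $\cosh u\le e^{u^2/2}$. So (7) gives $g_0(\mathbf 0)\le e^{-L}$. Since $g_t=\rho$, telescoping gives

$$\nu_t(\rho)\le2e^{-L},\qquad\tilde\nu_t(\rho)\le2e^{-L}.\tag{10}$$

Next, let

$$\mathbf w_t=H^{-1}\sum_{l>t}\xi_lA_l+\mathbf z_i,\qquad u_t(\mathbf x)=\mathbb E\,F_{\boldsymbol\pi}(\mathbf x/H+\mathbf w_t).$$

The vector $\mathbf w_t$ is light because $i+1\le H^2$. For a partial sum $\mathbf x$ of length $t$, we have $\|\mathbf x/H+\mathbf w_t\|_\infty\le\Lambda\overset{\text{def}}{=}H\sigma\sqrt T$.

Apply Lemma 8 together with (7) and (10). Under either $\nu_t$ or $\tilde\nu_t$, the means of $u_t$ and $\langle\Phi(\cdot),\mathbb E\,\Psi(\mathbf w_t)\rangle$ differ by at most $2^{-L}+3\Lambda e^{-L}$. Therefore

$$|\nu_t(u_t)-\tilde\nu_t(u_t)|\le2(2^{-L}+3\Lambda e^{-L})+e^{-L}/T\le9\Lambda2^{-L}.$$

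Finally, $\tilde\nu_t(u_t)=\nu_{t-1}(u_{t-1})$. Summing over $t$ and using (4) gives

$$|\nu_T(u_T)-u_0(\mathbf 0)|\le9T\Lambda2^{-L}\le\delta/H^2.\qquad■$$

### 3.5 The Lower Bound

**Proof (of Theorem 2)** Apply Lemma 6. Start with a population consisting of the single point $\mathbf 0$, and perform $H^2$ stages. In each stage, replace every point $\mathbf v$ by the $N$ points $\mathbf v+\mathbf x/H$. Here $\mathbf x$ ranges over the points of the distribution $\nu_T$ constructed for $\boldsymbol\pi=\tilde{\boldsymbol\pi}[\mathbf v]$.

After $i$ stages, consider the population average of $\mathbb E\,F_{\tilde{\boldsymbol\pi}}(\mathbf v+\mathbf z_{H^2-i})$. By (1) and Lemma 9, each stage changes this average by at most $\delta/H^2$. Let $\hat{\mathcal J}$ be the average of $F_{\tilde{\boldsymbol\pi}}$ over the final population. Then $|\hat{\mathcal J}-\mathcal J|\le4\delta$, and (3) gives

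$$\ell-8\delta\le\log p(\mathbf y|\mathbf m)-\hat{\mathcal J}-4\delta\le\ell.\tag{11}$$

It remains to obtain the relative guarantee. Let $\mathbf y=\mathbf e^{c_0}$ and $Y=\sum_{c\ne c_0}\exp(f^c-f^{c_0})$, so that $|\ell|=\mathbb E\log(1+Y)$. The mean $\bar Y=\mathbb E\,Y$ has a closed form. Each difference $f^c-f^{c_0}$ has variance at most $4\sigma^2$, so Minkowski's inequality gives $\mathbb E\,Y^2\le e^{4\sigma^2}\bar Y^2$.

Suppose that $\bar Y\le\epsilon e^{-4\sigma^2}$. From $Y-Y^2/2\le\log(1+Y)\le Y$ we get $(1-\epsilon/2)\bar Y\le|\ell|\le\bar Y<1$. Hence $h_\epsilon=-\bar Y$ has the required property.

Otherwise, Jensen's inequality gives

$$|\ell|\ge\log\Big(1+\sum_{c\ne c_0}\exp(m^c-m^{c_0})\Big)\ge\log(1+e^{-2\sigma^2}\bar Y)\ge\frac\epsilon2e^{-6\sigma^2}.$$

Take $\delta=\epsilon^2e^{-6\sigma^2}/16$, and let $h_\epsilon$ be the middle expression in (11). Then $8\delta\le\epsilon\min\{1,|\ell|\}$. The cost is established in the next section. ■

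## 4. Computational Complexity

Only the means in (3), the value $\bar Y$ and Lemma 6 involve the original $C$ classes. Together they cost $O(C^2)+e^{O(L)}$. By (4), any polynomial in $\tilde C$, $T$ and $G$ is $e^{O(L)}$.

Consider one run of the procedure in Section 3.4. By Lemma 7 and (5), the tree costs $e^{O(\sigma^2L)}$. The functions $\Psi$, $\Theta$ and $\rho$ occur only in the analysis. The thinning needs just two kinds of inner product.

The first is

$$\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle=\sum_{\text{leaves}}\mathbb 1[\mathbf x,\mathbf x'\in X]\sum_{i=0}^L\big(\boldsymbol\lambda(\mathbf x)^{\mathrm T}\boldsymbol\lambda(\mathbf x')\big)^i.$$

There are at most $Q$ leaves, and membership of $X$ is tested directly from its definition. The second is

$$\langle\Xi(\mathbf x),\Xi(\mathbf x')\rangle=\sum_a\omega_a\Pr\big(\mathbf s_{(a)}^{\mathrm T}(\mathbf x-\mathbf x')=0\big).$$

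There are at most $2Q$ terms. In each, the random variable is a sum of at most $L$ independent lattice variables, so its distribution is found by convolution on $O(|\Gamma|)$ points. Thus each inner product costs $e^{O(\sigma^2L)}$, and no feature vector is ever formed.

One run uses $O(TN^2)$ inner products, where $N=e^{O(\sigma^2L)}$. Section 3.5 makes at most $H^2N^{H^2}$ runs, where $H^2=O(\sigma^4)$. Since $L=O(\sigma^2+\log(1/\epsilon))$, the total cost is

$$O(C^2)+e^{O(\sigma^6L)}=O(C^2)+(e^{\sigma^2}/\epsilon)^{O(\sigma^6)}.$$

## 5. Related Work

Table 1 compares ways of bounding the expected log-likelihood.

| Method | Classes | Gap | Cost or limitation |
|---|---|---|---|
| Böhning (1992); Bouchard (2007); Knowles and Minka (2011); Chai (2012); Titsias (2016) | any | not adjustable | inexpensive |
| Marlin et al. (2011); Komodromos et al. (2024) | two | arbitrarily small | one-dimensional integral |
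| Product quadrature | any | arbitrarily small | exponential in $C$ |
| Monte Carlo | any | arbitrarily small | fails with positive probability |
| This paper | any | $\epsilon\min\{1,\lvert\ell\rvert\}$ | $O(C^2)+\mathrm{poly}(1/\epsilon)$ for fixed $\sigma$ |

Table 1: Lower bounds on the expected log-likelihood under a Gaussian.

The quantity $\mathcal J$ is also the expected soft maximum of a Gaussian process. Chu and Raginsky (2025) give upper and lower bounds on it for uniform weights. Liu (2026) determines a closely related entropic transport cost up to universal constant factors. These results do not give arbitrary accuracy.

The closest algorithmic result is that of Meka (2015). It approximates the expected maximum absolute value of $C$ centered Gaussians within a factor $1+\epsilon$, deterministically, in time $C^{\tilde O(1/\epsilon^2)}$. That result is scale-free and is not implied by ours, but its cost is exponential in the inverse error. De et al. (2024) and Nadimpalli (2026) reduce the number of variables in such a maximum. The first part of Lemma 6 is a much simpler analogue for the soft maximum.

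Several of our ingredients are known.

- The thinning rule is the greedy form of Maurey's argument (Pisier, 1981), and is essentially kernel herding (Chen et al., 2010). Lacoste-Julien et al. (2015) apply herding after each step of a particle filter. Yin and Zhang (2026) compress weighted sums within a dynamic program for deterministic counting.
- Viewing the past and the future as two parties who exchange few bits is due to Impagliazzo et al. (1994). The link between such exchanges and inner products of short vectors is developed by Linial and Shraibman (2009).
- Lemma 7 combines the perceptron argument (Novikoff, 1962) with random projection and rounding (Johnson and Lindenstrauss, 1984; Alon and Klartag, 2017). It uses signs of limited independence, as in Clarkson and Woodruff (2009).
- The passage to a random walk is Lindeberg's method, which Chatterjee (2005) applies to the log-sum-exp.
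- Theorem 4 uses the concavity observed by Challis and Barber (2011) and the stationarity equations of Opper and Archambeau (2009).

What we add is the reweighted tree, which separates the log-sum-exp with features of polynomial norm, and the penalty, which keeps this separation valid on the thinned population.

## 6. Conclusion and Discussion

For any fixed limit on the latent variances, the expected multinomial logistic log-likelihood has a deterministic lower bound of any prescribed tightness at fully polynomial cost. The same holds for the optimized Gaussian bound on the marginal likelihood. The only loss that remains is that of the Gaussian approximation itself.

The constants in our exponent are very large. We have not analyzed rounding errors or run experiments, and the bound of Chai (2012) or Monte Carlo remains the practical choice. We also do not know whether the degree of the polynomial can be made independent of $\sigma$. A cost polynomial in $\sigma$ as well would give a fully polynomial version of the theorem of Meka (2015).

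## Appendix A. Mathematical Preliminaries

### A.1 Greedy Thinning

**Lemma 10** *Let $\nu$ be a distribution on $M$ points, and let $\phi$ map these points to vectors of norm at most $R$ in a Hilbert space. Given the inner products of these vectors, one can choose $N$ of the points, with repetition, in $O(M^2+MN)$ operations so that their uniform distribution $\nu'$ satisfies $\|\nu'(\phi)-\nu(\phi)\|\le R/\sqrt N$.*

**Proof** Let $\bar\phi=\phi-\nu(\phi)$, and let $\mathbf u$ be the sum of $\bar\phi$ over the points chosen so far. Choose the next point to minimize $\|\mathbf u+\bar\phi\|^2$. The mean of this quantity under $\nu$ is at most $\|\mathbf u\|^2+R^2$. After $N$ choices, therefore, $\|\mathbf u\|^2\le NR^2$. Centering the inner products costs $O(M^2)$, and each choice and update costs $O(M)$. ■

### A.2 Random Signs

For a random variable $Y$, write $|Y|_b=(\mathbb E|Y|^b)^{1/b}$.

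**Lemma 11** *Let $b\ge2$ be even and let $d\ge b$. One can enumerate at most $(2dD)^{2b}$ sign matrices of size $d$-by-$D$ such that a uniformly chosen member $\Pi$ satisfies, for all $\mathbf u$ and $\mathbf v$,*

$$\big|d^{-1}(\Pi\mathbf u)^{\mathrm T}(\Pi\mathbf v)-\mathbf u^{\mathrm T}\mathbf v\big|_b=O\big(\|\mathbf u\|\,\|\mathbf v\|\sqrt{b/d}\big).$$

**Proof** Take a field of characteristic two with between $dD$ and $2dD$ elements. For each polynomial of degree less than $2b$, read one bit of its value at each of $dD$ fixed points. The resulting signs are uniform and $2b$-wise independent.

The $b$th power of the variable in question is a polynomial of degree $2b$ in the signs. So its mean is the same as for independent signs. For unit vectors and independent signs, the variable is an average of $d$ independent, centered products of two sub-Gaussian variables. Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1) bounds its tail at $t$ by $2\exp(-\kappa d\min\{t,t^2\})$, for an absolute $\kappa>0$. Integrating the tail gives a norm of $O(\sqrt{b/d}+b/d)$. ■

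## Appendix B. Bounds

### B.1 Proof of Lemma 6

*Reducing the number of classes.* Regard the variables $\exp x^c$ as vectors in $L^2$. Their norms are at most $e^{\sigma^2}$, and their inner products are $\exp(V_{cc}/2+V_{c'c'}/2+V_{cc'})$. Apply Lemma 10 to $\boldsymbol\pi$ to choose $\tilde C=\lceil4e^{4\sigma^2}/\delta^2\rceil$ classes. This costs $O(C^2+\tilde C^2)$.

Let $Y=\sum_c\pi^c\exp x^c$, and let $\tilde Y$ be the average of $\exp x^c$ over the chosen classes. Then $|Y-\tilde Y|_2\le e^{\sigma^2}/\sqrt{\tilde C}$. By convexity of $t^{-2}$, both $|1/Y|_2$ and $|1/\tilde Y|_2$ are at most $e^{\sigma^2}$. Hence

$$\mathbb E|\log Y-\log\tilde Y|\le\mathbb E\big[|Y-\tilde Y|(1/Y+1/\tilde Y)\big]\le2e^{2\sigma^2}/\sqrt{\tilde C}\le\delta.$$

*Replacing Gaussians by signs.* Let $\tilde V$ be the covariance of the chosen coordinates, and let $M=\lceil(4\tilde C\sigma^3/\delta)^2\rceil$. Form $A'$ by placing $M$ copies of $(\tilde V/M)^{1/2}$ side by side. It has $T=M\tilde C$ columns, and its rows have norm at most $\sigma$. With standard Gaussians in place of the signs, a sum of $H^2$ blocks of $A'$ has distribution $\mathcal N(\mathbf 0,\tilde V)$.

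Replace the $H^2T$ Gaussians by signs one at a time. Each multiplies a vector $\mathbf u$ with $\|\mathbf u\|_\infty\le\sigma/(H\sqrt M)$. The third derivative of $F_{\tilde{\boldsymbol\pi}}$ along $\mathbf u$ is a third central moment of the entries of $\mathbf u$, so its magnitude is at most $8\|\mathbf u\|_\infty^3$.

A sign and a standard Gaussian have the same first two moments, and their third absolute moments sum to less than three. By Taylor's theorem, each replacement changes the expectation by at most $4\|\mathbf u\|_\infty^3$. The total change is at most $4\tilde C\sigma^3/\sqrt M\le\delta$.

*Rounding.* Let $G=\lceil HT/\delta\rceil$. Obtain $A$ by rounding the entries of $A'$ towards zero to multiples of $1/G$. The row norms do not increase, and each coordinate of the sum of the blocks moves by at most $HT/G\le\delta$. ■

### B.2 Proof of Lemma 7

Write $b=30\tau$, and let $\mathbf a^c$ be the $c$th row of $A$, as a column vector. Say that $\mathbf x$ is *close* to $\mathbf x'$ if

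$$\boldsymbol\gamma\{c:|x^c-x'^c|>\tau/2\}\le e^{-b}.$$

We first build a list with a member close to $A\mathbf v$ for every $\|\mathbf v\|\le r$. We then show that probes detect any vector that is close to no such $A\mathbf v$.

*Reducing the dimension.* The matrix $\sum_c\gamma^c\mathbf a^c(\mathbf a^c)^{\mathrm T}$ has trace at most $\sigma^2$. Let the columns of $U$ be its orthonormal eigenvectors with eigenvalues above $e^{-b}\tau^2/(32r^2)$. Their number is $D\le32e^bk$. For $\|\mathbf v\|\le r$, Markov's inequality gives

$$\boldsymbol\gamma\{c:|(\mathbf a^c)^{\mathrm T}(\mathbf v-UU^{\mathrm T}\mathbf v)|>\tau/4\}\le e^{-b}/2.\tag{12}$$

If $D=0$, the list $\{\mathbf 0\}$ suffices. Otherwise, put $\bar{\mathbf a}^c=U^{\mathrm T}\mathbf a^c$ and $\bar{\mathbf v}=U^{\mathrm T}\mathbf v$.

*The list.* Let $d=\kappa'bk$, where the absolute integer $\kappa'$ is chosen below. The list consists of the vectors with entries

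$$\theta^c=\frac rd\,\mathbf n^{\mathrm T}\Pi\bar{\mathbf a}^c,$$

where $\Pi$ ranges over the matrices of Lemma 11, and $\mathbf n\in\mathbb Z^d$ has $\|\mathbf n\|_1\le4d$. There are at most $2^d\binom{5d}d\le2^{6d}$ choices of $\mathbf n$. The logarithm of the length of the list is therefore at most

$$6d+2b\log(2dD)=O(\tau(\tau+k)).$$

This fixes $\kappa_0$. Direct enumeration has the stated cost.

Fix $\mathbf v$ with $\|\mathbf v\|\le r$, and draw $\Pi$ uniformly. Round each entry of $\Pi\bar{\mathbf v}/r$ to an adjacent integer, independently and without bias. This gives $\mathbf n=\Pi\bar{\mathbf v}/r+\boldsymbol\zeta$, and

$$\theta^c-\bar{\mathbf v}^{\mathrm T}\bar{\mathbf a}^c=\big[d^{-1}(\Pi\bar{\mathbf v})^{\mathrm T}(\Pi\bar{\mathbf a}^c)-\bar{\mathbf v}^{\mathrm T}\bar{\mathbf a}^c\big]+\frac rd\,\boldsymbol\zeta^{\mathrm T}\Pi\bar{\mathbf a}^c.$$

By Lemma 11, the bracket has $|\cdot|_b$-norm $O(r\sigma\sqrt{b/d})$. Given $\Pi$, the entries of $\boldsymbol\zeta$ are independent, centered and bounded by one. Hoeffding's inequality then bounds the conditional norm of $\boldsymbol\zeta^{\mathrm T}\Pi\bar{\mathbf a}^c$ by $O(\sqrt b\,\|\Pi\bar{\mathbf a}^c\|)$. Lemma 11, with both vectors equal to $\bar{\mathbf a}^c$, shows that $\|\Pi\bar{\mathbf a}^c\|$ has $|\cdot|_b$-norm $O(\sigma\sqrt d)$. Altogether,

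$$|\theta^c-\bar{\mathbf v}^{\mathrm T}\bar{\mathbf a}^c|_b=O(r\sigma\sqrt{b/d})=O(\tau/\sqrt{\kappa'}).$$

Choose $\kappa'$ so that this is at most $\tau/(16e)$. For each $c$, the error then exceeds $\tau/4$ with probability at most $(4e)^{-b}\le e^{-b}/16$. So, with probability at least $7/8$, the classes where it does have $\boldsymbol\gamma$-mass at most $e^{-b}/2$.

Also, $\mathbb E\|\mathbf n\|_1\le2d$, so $\|\mathbf n\|_1\le4d$ with probability at least $1/2$. Some outcome has both properties. Together with (12), it gives a member of the list that is close to $A\mathbf v$.

*Detection.* Suppose that no member fits $\mathbf x$. By the triangle inequality, $\mathbf x$ is then close to no $A\mathbf v$ with $\|\mathbf v\|\le r$.

Generate the probes successively by $\mathbf s_0=\mathbf 0$ and $\mathbf s_i=\mathbf s_{i-1}+\xi_i\mathbf e^{c_i}$. Let $\eta=\tau/(2\sigma^2)$ and $\mathbf v_i=\eta A^{\mathrm T}\mathbf s_i$. Stop when $\|\mathbf v_i\|>r$ or $i=k$. Call step $i$ *successful* if

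$$\xi_i(\mathbf x-A\mathbf v_{i-1})^{c_i}>\tau/2.$$

Before stopping, $\mathbf x$ is not close to $A\mathbf v_{i-1}$. Each step therefore succeeds with conditional probability at least $e^{-b}/2\ge e^{-31\tau}$. All the steps succeed with probability at least $e^{-31\tau k}$.

A successful step increases $\eta\mathbf s^{\mathrm T}\mathbf x-\|\mathbf v\|^2/2$ by

$$\eta\xi_i(\mathbf x-A\mathbf v_{i-1})^{c_i}-\frac{\eta^2}2\|\mathbf a^{c_i}\|^2>\frac{\tau^2}{8\sigma^2}.$$

If all the steps succeed, then at the stopping index $i$,

$$\eta\mathbf s_i^{\mathrm T}\mathbf x>\frac{\|\mathbf v_i\|^2}2+\frac{i\tau^2}{8\sigma^2}\ge\frac r2\|\mathbf v_i\|.$$

The last inequality is immediate if $\|\mathbf v_i\|>r$. If $i=k$, it follows from $k\tau^2/\sigma^2\ge r^2$ and $(\|\mathbf v_i\|-r/2)^2\ge0$. Dividing by $\eta$ and taking a union bound over $i$ completes the proof. ■

### B.3 Proof of Theorem 4

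Parametrize $q$ by $\mathbf f=K^{1/2}(\mathbf u+B\mathbf z)$, where $\mathbf z$ is standard Gaussian and $B$ is symmetric and positive definite. Then (2) becomes

$$\mathcal L(\mathbf u,B)=\frac{nC}2+\log|B|-\frac12\operatorname{tr}B^2-\frac12\|\mathbf u\|^2+\mathbb E\log p\big(\mathbf y\,|\,K^{1/2}(\mathbf u+B\mathbf z)\big).$$

This is concave because the log-likelihood is concave. The last term is non-positive, and the sum of the others tends to $-\infty$ at the boundary and at infinity. Hence the maximum is attained.

Differentiating with respect to $\mathbf u$ and the covariance $B^2$ shows that, at the maximum,

$$\mathbf u=K^{1/2}\,\mathbb E\nabla\log p(\mathbf y|\mathbf f),\qquad B^{-2}=I-K^{1/2}\,\mathbb E\big[\nabla^2\log p(\mathbf y|\mathbf f)\big]K^{1/2}.$$

We have $\|\nabla\log p\|^2\le2n$, $-I\preceq\nabla^2\log p\preceq0$ and $K\preceq nC\sigma^2I$. With $M=nC\sigma$, the maximizer therefore lies in

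$$\Omega=\{(\mathbf u,B):\|\mathbf u\|\le M,\ M^{-1}I\preceq B\preceq I\}.$$

This convex set has diameter at most $3M$, using the Frobenius norm for $B$. Projection onto it rescales $\mathbf u$ and clips the eigenvalues of $B$. Every point of $\Omega$ gives a covariance $\preceq K$.

Within distance $1/(2M)$ of $\Omega$, all latent variances are at most $4\sigma^2$, and the first two derivatives of $\mathcal L$ are bounded by $M^{O(1)}$. Use Theorem 2, with $2\sigma$ and a gap of $(\epsilon/M)^{O(1)}$, to form finite differences. At any point of $\Omega$, this gives a vector $\mathbf g$ within $\epsilon/(12M)$ of the gradient. Its norm is at most some $M'=M^{O(1)}$.

Run projected gradient ascent on $\Omega$ with these vectors and step size $\eta=\epsilon/(4M'^2)$. Let $\boldsymbol\omega_i$ be the iterates and $\boldsymbol\omega^*$ the maximizer. Concavity and the contraction property of projection give

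$$\mathcal L(\boldsymbol\omega^*)-\mathcal L(\boldsymbol\omega_i)\le\mathbf g_i^{\mathrm T}(\boldsymbol\omega^*-\boldsymbol\omega_i)+\frac\epsilon4\le\frac{\|\boldsymbol\omega_i-\boldsymbol\omega^*\|^2-\|\boldsymbol\omega_{i+1}-\boldsymbol\omega^*\|^2}{2\eta}+\frac{3\epsilon}8.$$

After $\lceil36M^2/(\eta\epsilon)\rceil$ iterations, the average iterate therefore defines a Gaussian $q$ with $\log Z_B(q)\ge\log Z_B^*-\epsilon/2$.

Let $\log Z_\epsilon$ be (2) for this $q$, with each $\ell_i$ replaced by its bound $h_{\epsilon/(2n)}$. The stated inequalities follow. The procedure calls Theorem 2 at most $(M/\epsilon)^{O(1)}$ times, which gives the stated cost. ■
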